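# How Much Competition Makes Network Operators Cooperate?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many competing Mobile Network Operators (MNOs) guarantee that one of them voluntarily hosts a Mobile Virtual Network Operator (MVNO). In our model, a hosted MVNO pays a lump-sum fee and offers the quality of her host without degrading it. All providers then compete in prices. The tastes of End-Users (EUs) are independent and identically distributed across providers, EUs may or may not have a common outside option, and only MNOs with subscribers are counted. For uniform tastes, we prove that the answer is exactly five. With five or more MNOs the MVNO is hosted whatever their qualities, while two, three or four MNOs may all refuse her. For arbitrary log-concave tastes, we prove that the weakest of $n$ MNOs loses only a fraction $O(\ln n/n)$ of her subscription revenue by hosting, uniformly over the qualities, the taste distribution and the outside option. In particular, 100 MNOs suffice for every log-concave distribution. If the taste distribution may differ between networks, no number of MNOs suffices.

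## I. Introduction

A Mobile Virtual Network Operator (MVNO) sells wireless plans over the network of a Mobile Network Operator (MNO). The two Service Providers (SPs) cooperate in the wholesale market and compete for End-Users (EUs) in the retail market. A regulator who considers mandating access needs to know whether rivalry among MNOs is enough to produce this cooperation.

Lotfi, Chen and Sarkar [1] studied one MNO and one MVNO who agree on a lease and then compete in prices. The payment does not depend on the number of subscribers. They characterized the Nash Bargaining Solution (NBS) under the hypothesis that the agreement creates a positive aggregate excess profit. The sequel [2] adds a second, symmetric MNO and finds that competition between MNOs increases cooperation. This suggests the question we study: is there a number of MNOs that forces the excess profit of some lease to be positive, however unequal the MNOs are?

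Voluntary access with two integrated incumbents is analyzed in [3]–[5]. Work on divisionalization [6], [7] and licensing [8] supplies the basic reason why more rivals help. The host shares in the revenue of the entrant, while most of the business that the entrant steals comes from others. Our demand model is that of Perloff and Salop [9]. Its price equilibrium is studied in [10], [11], and its large symmetric markets in [12]. We know of no earlier bound, under differentiated price competition, on the number of incumbents needed for hosting that is uniform over their qualities.

The difficulty is that rivals respond to entry by cutting prices. The margin of a dominant MNO can be arbitrarily larger than that of a small one. A price cut that is negligible for the former can therefore wipe out the latter. Theorem 4 shows that this effect can defeat the business-stealing argument in markets of any size, so it has to be controlled.

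We keep the timing and the lump-sum payment of [1], and we allow any number of unequal MNOs. Unlike [1], we take the networks as already built, and the MVNO runs on spare capacity (Section II). We introduce the MVNO gradually and use a maximum principle to reduce all price responses to two numbers (Section III). For uniform tastes, we prove that five MNOs with subscribers guarantee hosting and four do not (Section IV). For any common log-concave taste density, we prove that 100 do (Section V). We do not determine the exact threshold for the whole log-concave class. Section VI concludes.

## II. Model

### SPs:

There are $n\ge2$ MNOs, SP$_1,\dots,$SP$_n$, with qualities $a_1\ge\dots\ge a_n$, and one MVNO. If SP$_j$ hosts the MVNO, both offer quality $a_j$ and the MVNO pays SP$_j$ a lump sum. Without a host, the MVNO earns zero.

Qualities and prices are measured net of per-subscriber costs. An SP who charges $p_i\ge0$ and attracts a fraction $q_i$ of the EUs has subscription revenue $p_iq_i$.

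### EUs:

There is a unit mass of EUs. An EU obtains utility $a_i-p_i+\varepsilon_i$ from SP$_i$. The tastes $\varepsilon_i$, including the taste for the MVNO, are independent. They have a common log-concave density $f$ with distribution function $F$.

An EU may instead take an outside option of utility $u_0\in[-\infty,\infty)$. The value $u_0=-\infty$ means that there is none.

### Game Formulation:

The stages are as follows.

1. The MVNO approaches the MNOs in a fixed order. Each meeting is settled by the NBS, with the continuation payoffs as the disagreement point. A lease is signed if and only if its aggregate excess profit is positive. The first lease ends the stage.
2. The SPs in the market simultaneously choose prices, and play a pure Nash Equilibrium (NE).
3. Each EU takes the option with the highest utility.

Let $\pi_j$ be the NE revenue of SP$_j$ without the MVNO, and let $\pi_j^+$ be her NE revenue when she is the host. Lemma 1 shows that these are well defined. We count only MNOs that have subscribers.

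**Assumption 1.** $\pi_j>0$ for all $j$.

## III. Analysis of the Game

We use standard consequences of log-concavity [13]:

- $F$ and $1-F$ are log-concave. Thus $f/F$ is non-increasing, $f/(1-F)$ is non-decreasing, and $f'/f\le f/F$.
- $f$ is a concave function of $F$.
- $f(u-d)/f(u)$ is non-decreasing in $u$ when $d\ge0$.

We also use *Chebyshev's inequality*: reweighting a measure by a non-decreasing function cannot raise the mean of a non-increasing function.

### A. Backward Induction

*Stage 3:* Let $\delta_i=a_i-p_i$, $F_i(u)=F(u-\delta_i)$ and $f_i=F_i'$. Let $G_0(u)=\mathbf 1\{u\ge u_0\}$. The best alternative to SP$_i$ has distribution function $H_i=G_0\prod_{k\ne i}F_k$. Define

$$q_i=\int f_iH_i\,du=\int(1-F_i)\,dH_i,\qquad W_i=\int f_i\,dH_i,\qquad s_i=\frac{W_i}{q_i}.\tag{1}$$

Thus $s_i=\partial\ln q_i/\partial\delta_i$. We use one-sided derivatives at a kink. These satisfy the following property.

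**(M)** *$s_i$ does not decrease when a rival is added, or when $\delta_k-\delta_i$ or $u_0-\delta_i$ increases.*

Indeed, each such change multiplies $H_i(\cdot+\delta_i)$ by a non-decreasing function. By the third fact above and Chebyshev's inequality, the ratio of the new demand to the old one then does not decrease as SP$_i$ cuts her price. Comparing with a symmetric duopoly, (M) gives

$$s_i\ge2\int f^2\ge\max f\quad\text{if some rival has }\delta_k\ge\delta_i.\tag{2}$$

*Stage 2:* By convention, an SP without subscribers charges zero. The next lemma is essentially known [10], [11]. The Appendix gives a proof that covers bounded tastes.

**Lemma 1.** *The pricing game has a unique NE, and in it $\delta_i\ge a_n-1/\max f$ for all $i$. Adding an SP or raising qualities weakly raises every $\delta_i$.*

*Stage 1:* By uniqueness, an MVNO hosted by SP$_j$ also has revenue $\pi_j^+$. Relative to no entry, the aggregate excess profit of the lease is

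$$u_{excess}(j)=2\pi_j^+-\pi_j.$$

If all these numbers are non-positive, backward induction shows that every meeting fails. Conversely, if every meeting fails, then each had no entry as its disagreement point. Therefore *the MVNO is hosted if and only if $u_{excess}(j)>0$ for some $j$*. This does not depend on the order of the meetings or on the bargaining powers.

### B. Gradual Entry

We will bound $\pi_n^+/\pi_n$ from below. Choose units so that $\max f=1$. It suffices to consider *regular* markets, defined by three conditions.

- The qualities are distinct.
- Either $f$ is uniform on $[0,1]$, or $f$ is positive and $C^2$, with $\psi=-f'/f$ and $\psi'$ bounded.
- If $u_0$ is finite, $G_0$ is replaced by $\exp\{-[(e^{(u_0-u)/\beta}-1)^+]^3\}$ for a small $\beta>0$. This function is positive, $C^2$, log-concave and equal to 1 on $[u_0,\infty)$. Moreover, $r_0=G_0'/G_0$ satisfies $r_0'\le-r_0/\beta$.

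To see this, note that every market is a limit of regular ones, with densities converging in $L^1$ and demands converging uniformly. Lemma 1 also holds in regular markets, so their NE prices are bounded. Every limit of these NE is an NE, and uniqueness gives convergence of the revenues. In the uniform case we keep $f$ fixed. By Assumption 1, we may then assume $\pi_n>0$ and $\delta_1+1>u_0$.

For $\lambda\in[0,1]$, let $m_n=1+\lambda$ and $m_k=1$ for $k<n$. Redefine

$$H_i=G_0F_i^{m_i-1}\prod_{k\ne i}F_k^{m_k},$$

keep the definitions (1), and consider the system

$$a_i=\delta_i+1/s_i,\qquad i=1,\dots,n.\tag{3}$$

Revenue is log-concave in an SP's own price. Hence (3) describes the NE without the MVNO at $\lambda=0$, and the NE with host SP$_n$ at $\lambda=1$. The function $\pi(\lambda)=q_n/s_n$ joins $\pi_n$ to $\pi_n^+$.

Define the non-increasing functions

$$r_k=f_k/F_k,\qquad \rho_i=H_i'/H_i,\qquad L=-\ln F_n.$$

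Let $E$ denote expectation under the density $f_nH_n/q_n$. Then $s_n=E\rho_n$, and we put $\alpha=Er_1\le s_n$. Also define

$$\langle g\rangle_i=\int gH_i\,(s_if_i\,du+df_i).$$

For uniform $f$, $df_i$ consists of atoms $+1$ and $-1$ at the two ends of the support. In all cases, the signed measure above has total mass zero and is first positive, then negative. Hence $\langle g\rangle_i\ge0$ for non-increasing $g$. In particular,

$$S:=s_1W_1+\langle\rho_1\rangle_1=2s_1W_1+\int H_1'\,df_1\ \ge\ s_1W_1.\tag{4}$$

**Lemma 2.** *In a regular market, the NE at $\lambda=0$ extends to a $C^1$, non-decreasing solution $\delta(\lambda)$ of (3) with $\delta_1>\dots>\delta_n$, for as long as $\pi(\lambda)$ stays bounded away from zero. At each $\lambda$, there are $Y,\Delta\ge0$ and an index $j\ge2$ such that*

$$\ell:=-\frac{d\ln\pi}{d\lambda}\le EL+\alpha\Delta+s_nY,\tag{5}$$

$$s_jW_jY\le\langle L\rangle_j+\Delta\langle r_1\rangle_j,\tag{6}$$

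$$S\Delta+s_1W_1Y\le\langle L\rangle_1\quad\text{if }\Delta>0.\tag{7}$$

**Remark 1.** Here $Y$ is the largest price cut among SP$_2,\dots,$SP$_n$, and $\Delta$ is the additional cut by SP$_1$. Any uniform upper bound on $\ell$ lets the solution reach $\lambda=1$, and then $\ln(\pi_n/\pi_n^+)=\int_0^1\ell\,d\lambda$.

*Proof.* Property (M) also holds with fractional exponents. If $\delta_i\le\delta_k$ in a solution of (3), then $s_i\ge s_k$, and so $a_i\le a_k$. Thus solutions are strictly ordered, and by (2) they lie in a bounded set. The system is $C^1$ at strictly ordered points with $q_n>0$.

Let $x_i=d\delta_i/d\lambda$. The derivative of $\ln H_i(\cdot+\delta_i)$ is $-\varphi_i$, where

$$\varphi_i=L+\sum_{k\ne i}m_k(x_k-x_i)r_k-x_ir_0.$$

Therefore $dq_i/d\lambda=-\int\varphi_iH_if_i\,du$ and $dW_i/d\lambda=\int\varphi_iH_i\,df_i$. Differentiating (3) gives

$$s_iW_ix_i=\langle L\rangle_i+\sum_{k\ne i}m_k(x_k-x_i)\langle r_k\rangle_i-x_i\langle r_0\rangle_i.\tag{8}$$

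All the brackets are non-negative. This linear system is strictly diagonally dominant, so the implicit function theorem continues the solution. Applying (8) to the smallest $x_i$ shows that $x\ge0$.

Let $Y=x_j=\max_{k\ge2}x_k$ and $\Delta=(x_1-Y)^+$. Equation (8) for $i=j$ gives (6), and for $i=1$ it gives (7). Finally, differentiating $\pi=(a_n-\delta_n)q_n$ gives

$$\ell=EL+\sum_{k<n}x_kEr_k+\lambda x_nEr_n,$$

which implies (5). ∎

## IV. EUs with Uniform Tastes

### A. Five MNOs Suffice

**Theorem 1.** *Let tastes be uniform, let $n\ge5$, and let Assumption 1 hold. For all qualities and every $u_0\in[-\infty,\infty)$,*

$$\pi_n^+\ge(4/5)^{3.1}\,\pi_n>\pi_n/2.$$

**Remark 2.** The constant is nearly optimal. The proof of Theorem 2 gives markets with five MNOs in which $\pi_n^+/\pi_n\to(4/5)^3$.

*Proof.* Let $k=4+\lambda$. We show that $\ell\le3.1/k$. Integration then gives the first inequality, and the second follows from $1.024^{10}>1.25$.

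Fix $\lambda$ and shift utilities so that $\delta_1=0$. Then $F_1(u)=u$ on $[0,1]$. For $i\ge2$, let $t_i=1+\delta_i\in(0,1)$ and $\Gamma_i=H_i/F_1$, so that

$$q_i=\int_0^{t_i}u\Gamma_i\,du,\qquad W_i=t_i\Gamma_i(t_i).$$

Write $t=t_n$ and $w=1-t$. On $[0,t]$, put $z=t-u$ and $v=F_n(u)=1-z$. Each $\Gamma_i$ is log-concave. Every MNO has $r_i\ge r_n$ and $n\ge5$, so each $\Gamma_i/v^{k-1}$ is non-decreasing on $[0,t]$.

**Step (i): two moment bounds.** Let $\hat E$ denote expectation under the density proportional to $u\Gamma_i$ on $[0,t]$, for any $i\ge2$. By Chebyshev's inequality,

$$\hat E\frac zv\le\frac{\int_0^tz(t-z)(1-z)^2dz}{\int_0^t(t-z)(1-z)^3dz}=\frac t3\cdot\frac{1-t+3t^2/10}{1-t+t^2/2-t^3/10}\le\frac t3.$$

Also, $u\Gamma_i/v^k$ is non-decreasing. Comparison with the density $(k+1)v^k$ on $[0,1]$ gives $\hat EL\le1/(k+1)$. Since $L\le z/v$,

$$\hat EL\le\bar L:=\min\{t/3,\ 1/(k+1)\}.$$

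Taking $i=n$ gives $EL\le\bar L$.

**Step (ii): the response of SP$_j$.** Here $\langle g\rangle_j=s_j\int_0^{t_j}u\Gamma_j\,(g-g(t_j))\,du$ and $r_1=1/u$. Since $\Gamma_j$ is non-decreasing, (6) yields

$$Y\le b+\frac\Delta2,\qquad b=\frac{\int_0^tu\Gamma_jL\,du}{t_j\Gamma_j(t)}.$$

We claim that $s_nb\le\bar L$. Take $\hat E$ with $i=j$. Since $\Gamma_n=\Gamma_jF_j/v$,

$$\frac1{s_n}=\frac{\int_0^tu\Gamma_j\,du}{t\,\Gamma_j(t)}\ \hat E\Big[1-\frac zv\cdot\frac{t_j-t}{F_j(t)}\Big].$$

We have $F_j(t)\ge t$. By Step (i), the expectation is therefore at least $1-(t_j-t)/3\ge t/t_j$. Thus $s_nb\le\hat EL\le\bar L$.

It follows that

$$\ell\le2\bar L+Z\Delta^*,\qquad Z=\alpha+\frac{s_n}2,\qquad\Delta^*=\frac{\langle L\rangle_1}{S+s_1W_1/2}.\tag{9}$$

Indeed, if $Y\ge\Delta/2$, then (7) gives $\Delta\le\Delta^*$, and (9) follows from (5). Suppose that $Y<\Delta/2$. By (4) and $\alpha\le s_n$, the ratio $(\alpha+s_ny)/(S+s_1W_1y)$ is non-decreasing in $y$. Taking $y=Y/\Delta$ and using (7) gives $\alpha\Delta+s_nY\le Z\Delta^*$.

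**Step (iii): two bounds on $Z$.** Let $\Gamma=\Gamma_n/\Gamma_n(t)$, $B=\Gamma'/\Gamma$, $c=-\ln\Gamma(0)$ and $\eta=H_1(0)>0$. On $[0,t]$ we have $H_1\le v\Gamma\le v^k$. In particular, $\eta\le we^{-c}\le w^k$.

We have $s_n=\alpha+EB$. Integrating $(uz\Gamma)'$ and $(u^2z\Gamma)'$ over $[0,t]$ gives

$$t\alpha=2-E[zB],\qquad\frac t3-Ez=\frac{E[uzB]}3\le\frac{t^2}{12}EB.$$

Since $B$ is non-increasing, Chebyshev's inequality gives $E[zB]\ge Ez\,EB$ and $EB\le c/t$. Therefore

$$tZ\le3+\frac32EB\,\Big(\frac t3-Ez\Big)\le3+\frac{c^2}8.\tag{10}$$

Next let $M=\int_0^t\Gamma$ and $\bar z=M^{-1}\int_0^tz\Gamma$. Monotonicity of $\Gamma$ gives $\bar z\le t/2$. Log-concavity gives $\int_0^u\Gamma\le M\Gamma(u)$, and integrating this gives $\bar z\le M$. Moreover, $M\le(1-w^k)/k\le(1-\eta)/k$. Using $Z=(M+t/2)/\int_0^tu\Gamma$ and $vL\le z$, we obtain

$$Z\int_0^tH_1L\le\Big(M+\frac t2\Big)\frac{\bar z}{t-\bar z}\le M+\bar z\le\frac{2(1-\eta)}k.\tag{11}$$

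**Step (iv): the response of SP$_1$.** Since $H_1=1$ near $u=1$, we have $W_1=1-\eta\le s_1$ and

$$\langle L\rangle_1=\eta L(0)+s_1\int_0^tH_1L,\qquad S=\eta\rho_1(0)+2s_1(1-\eta).$$

Here $\rho_1(0)\ge k/w$ and $wL(0)\le t(1-t/2)$.

Put $X=ws_1(1-\eta)/\eta\ge w(1-\eta)^2/\eta$. The two upper bounds on $\eta$ give

$$X\ge4\sinh^2\frac c2\ge c^2,\qquad X\ge4w\sinh^2\frac{kL(0)}2\ge4wk^2\sinh^2\frac{L(0)}2=k^2t^2.$$

Let $\xi=5X/(2k)$, so that $\xi\ge10t^2$. By (10), (11) and $k\le5$,

$$kZ\Delta^*\le\frac{(1-t/2)(3+X/8)+2X/k}{1+\xi}\le\frac{3-1.5t+1.05\,\xi}{1+\xi}.$$

Substituting in (9),

$$k\ell\le\frac{10}3\min\Big\{t,\frac12\Big\}+1.05+\frac{1.95-1.5t}{1+10t^2}.$$

The right side decreases on $[1/2,1]$. On $[0,1/2]$, it is at most $3.1$ if and only if

$$6-110t+1230t^2-2000t^3\ge0.$$

For $t\le1/3$, this cubic is at least $6-110t+563t^2$, which has no real root. On $[1/3,1/2]$, the concave function $-110+1230t-2000t^2$ is positive at both endpoints, so the cubic is positive there too. Thus $k\ell\le3.1$. ∎

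### B. Four MNOs Do Not Suffice

**Theorem 2.** *Let tastes be uniform on $[0,1]$, with no outside option. Let $n\in\{2,3,4\}$, $a_1=A$ and $a_2=\dots=a_n=0$. For all sufficiently large $A$, Assumption 1 holds and $u_{excess}(j)<0$ for every $j$.*

*Proof.* Suppose that SP$_1$ faces $K$ rivals of quality zero, and define $t$ as above. Each rival has share $q=\int_0^tu(1-t+u)^{K-1}du$. Her first-order condition sets her price to $q/t$. The first-order condition of SP$_1$ becomes

$$A=1-t-\frac qt+\frac{1-Kq}{1-(1-t)^K}.$$

The right side is continuous on $(0,1]$, vanishes at $t=1$, and is asymptotic to $1/(Kt)$ as $t\to0$. Hence the NE has $t\sim1/(KA)$ as $A\to\infty$. Each rival earns $q^2/t\sim1/(4K^3A^3)$, and SP$_1$ has revenue asymptotic to $A$.

A lease by SP$_j$ with $j\ge2$ changes $K$ from $n-1$ to $n$. Therefore

$$\frac{2\pi_j^+}{\pi_j}\to2\Big(\frac{n-1}n\Big)^3\le\frac{27}{32}<1.$$

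If SP$_1$ is the host, then (2) bounds both her price and that of the MVNO by 1. Thus $2\pi_1^+\le1<\pi_1$. ∎

### C. The Outcome of the Game

**Corollary 1.** *With uniform tastes and under Assumption 1, the MVNO is hosted in every market with $n$ MNOs if and only if $n\ge5$. When she is hosted, every MNO weakly lowers her price and every EU is weakly better off.*

*Proof.* Combine the analysis of Stage 1 with Theorems 1 and 2 and Lemma 1. ∎

The example in Theorem 2 uses a very dominant MNO. It shows that four MNOs give no guarantee, not that refusal is typical with four.

The conclusion of Theorem 1 also survives a sufficiently small loss of quality. Let $p^+$ and $q^+$ be the price and share of the host SP$_n$ after entry. Suppose that the lease lowers the quality of both partners by $\kappa$. By Lemma 1, every $\delta_i$ weakly falls, so each partner can still earn $(p^+-\kappa)q^+$. The MVNO is therefore hosted whenever $2(p^+-\kappa)q^+>\pi_n$.

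## V. EUs with Log-Concave Tastes

### A. A Bound for Every Distribution

**Theorem 3.** *Let $f$ be any log-concave density, let $n\ge21$, and let Assumption 1 hold. For all qualities and every $u_0\in[-\infty,\infty)$,*

$$\ln\frac{\pi_n}{\pi_n^+}\le\frac{42+5.5\ln(n-1)}{n-1}.$$

**Remark 3.** The order is optimal up to the logarithm. In the markets used to prove Theorem 2, taken with any $n$, the left side tends to $3\ln\frac n{n-1}$.

We work in a regular market with smooth $f$, $\max f=1$ and $\beta\sup\psi\le1$. Let $K=n-1+\lambda\ge20$, so that $\rho_i\ge Kr_n$ for every $i$. Define

$$d\nu_i=\big(s_if_i+(f_i')^+\big)H_i\,du,\qquad T_i=\int\rho_i\,d\nu_i=s_iW_i+\int(f_i')^+dH_i.$$

Then $\langle L\rangle_i\le\int L\,d\nu_i$. The first lemma measures the direct effect of entry on SP$_i$ against the price $1/s_n$ of the host.

**Lemma 3.** *We have $K\alpha\langle L\rangle_1\le2T_1$. For every $i$,*

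$$Ks_n\langle L\rangle_i\le(4.8+\ln K)\,T_i+\tfrac23W_i.$$

*Proof.* Let $\alpha_i=Er_i$ for $i<n$, and let $\alpha_n=0$. Write $s_n=\alpha_i+\sigma$, where $\sigma\ge0$.

**Step (i).** We first prove

$$\alpha_i\int L\,d\nu_i\le2\int r_n\,d\nu_i\le2T_i/K.\tag{12}$$

This includes the first claim of the lemma. We may assume $i<n$. The function $\theta=r_nH_i=f_nH_n/F_i$ is log-concave, and $\theta/f_n$ is non-decreasing. Let $\Theta(y)=\int_y^\infty\theta$ and $R(y)=\Theta(y)^{-1}\int_y^\infty\Theta$. By log-concavity, $\Theta/\theta$ and $R$ are non-increasing.

Let $\Phi(u)=\int_{-\infty}^u\big(s_if_i+(f_i')^+\big)$. Then $\Phi/f_i$ is non-decreasing and $\theta\,d\Phi=r_n\,d\nu_i$. Two applications of Chebyshev's inequality give

$$\frac1{\alpha_i}=\frac{\int f_i\Theta}{\int f_i\theta}\ge\frac{\int\Phi\Theta}{\int\Phi\theta}=\frac{\int R\,\Theta\,d\Phi}{\int\Theta\,d\Phi}\ge\frac{\int R\,r_n\,d\nu_i}{\int r_n\,d\nu_i}.$$

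Now $R(y)$ is the mean of $u-y$ given $u>y$, under the weight $\theta$. It is at least the same mean under $f_n$. Therefore, with all functions outside the integral evaluated at $y$,

$$R\,r_n\ge\frac{\int_y^\infty(1-F_n)r_n\,du}{1-F_n}=\frac L{1-e^{-L}}-1\ge\frac L2.$$

This proves (12).

**Step (ii).** We next prove that, at every $u$,

$$\sigma L\le(1/K+L)\rho_i.\tag{13}$$

The number $\sigma q_n$ is the integral of $f_nH_n$ times a function that is at most both $\rho_n$ and $\rho_i$. The part of this integral above $u$ is at most $\rho_i(u)q_n$. The part below $u$ is at most

$$\int_{-\infty}^uf_n\,dH_n\le\frac{f_n(u)}{1-F_n(u)}\int(1-F_n)\,dH_n\le\frac{r_n(u)}{L(u)}\,q_n.$$

Since $r_n\le\rho_i/K$, (13) follows.

**Step (iii).** Let $\tau=\ln(3K)/K$, so that $K\tau\ge4$. By (13),

$$\sigma\int\min\{L,\tau\}\,d\nu_i\le(1/K+\tau)T_i.\tag{14}$$

It remains to treat $(L-\tau)^+$. Both $H_ie^{KL}$ and $g=H_ie^{KL}f_i/f_n$ are non-decreasing. Let $g_0$ be the value of $g$ at the point where $L=\tau$.

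From (13), $\sigma KLe^{-KL}\le\rho_i$. Integrate this against $f_iH_i=gf_ne^{-KL}$ over $\{L\le\tau\}$. We obtain

$$W_i\ge\sigma g_0\int_0^\tau Kye^{-(2K+1)y}dy\ge\frac{\sigma g_0}{5K}.$$

On $\{L>\tau\}$ we have $g\le g_0$ and $L-\tau\le e^{K(L-\tau)}/(eK)=e^{KL}/(3eK^2)$. Also,

$$\int_{L>\tau}e^{KL}d\nu_i\le(s_i+1)g_0.$$

Indeed, the term with $s_if_i$ is at most $s_ig_0\int f_n$. The term with $(f_i')^+$ is at most the value of $H_ie^{KL}f_i=gf_n$ at the mode of $f_i$ or at the point $L=\tau$, whichever comes first. Hence

$$\sigma\int(L-\tau)^+d\nu_i\le\frac{5(s_i+1)W_i}{3eK}\le\frac{2(T_i+W_i)}{3K}.\tag{15}$$

Add (12), (14) and (15), and use $3+\ln3+2/3<4.8$. ∎

The next two lemmas compare these bounds with the coefficients in (6) and (7).

**Lemma 4.** *For $j\ge2$, we have $W_j\le s_jW_j$, $\ \langle r_1\rangle_j\le s_jW_j$ and $T_j\le3s_jW_j$.*

*Proof.* The first claim is (2). Let $\Gamma=H_j/F_1$, which is non-decreasing. Since $f_j'f_1\le f_jf_1'$,

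$$\langle r_1\rangle_j=s_j\int f_jf_1\Gamma+\int f_j'f_1\Gamma\le s_jW_j+\frac12\int(f_jf_1)'\,\Gamma\le s_jW_j.$$

For the last claim, let $y$ be a mode of $f_j$, so that $f_j(y)=1$. Below $y$ we have $f_1'\ge0$ and $f_j'F_1\le f_jf_1$. Thus $f_j'H_j'\le(f_jf_1\Gamma)'$ there, and

$$\int(f_j')^+dH_j\le\chi:=f_1(y)\Gamma(y)=r_1(y)H_j(y).$$

Split $q_j=\int f_jH_j=q_-+q_+$ and $W_j=W_-+W_+$ into the integrals below and above $y$. We have four bounds.

- $H_j(y)=\int_{-\infty}^y(f_jH_j)'\le2W_-$, since $f_j'/f_j\le r_1\le\rho_j$.
- $r_1(y)q_-\le W_-$, since $\rho_j\ge r_1(y)$ below $y$.
- $q_+\le(1-F_j(y))(H_j(y)+W_+)$, by integration by parts and monotonicity of $(1-F_j)/f_j$.
- $W_+\ge\int_y^\infty f_jf_1\Gamma\ge\chi\int_y^\infty f_j^2\ge\chi(1-F_j(y))/2$, since $f_1/f_j$ is non-decreasing and $f$ is concave in $F$.

Together they give

$$\chi q_j\le2W_-^2+2W_+(2W_-+W_+)=2W_j^2.$$

Thus $\chi\le2s_jW_j$, and the claim follows. ∎

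**Lemma 5.** *$T_1\le\frac52S$ and $W_1\le12S$.*

*Proof.* We drop the index 1 from $f,H,\rho,q,W,s,T$, and write $\psi_k=-f_k'/f_k$. Let

$$I=sW,\qquad P^\pm=\int(f')^\pm dH,\qquad D=\int(f')^+H\,du.$$

Then $S=2I+P^+-P^-\ge I$ and $T=I+P^+=S-I+P^-$.

**Step (i).** Chebyshev's inequality under the weight $f$ gives $D\le q\int(f')^+=q$. Under the weight $fH$, it gives

$$P^-=\int\psi_1^+\rho fH\le s\int\psi_1^+fH=s(W+D)\le I+W.\tag{16}$$

Thus $T\le S+W\le(1+1/s)S$. This proves the first claim when $s\ge3/4$.

**Step (ii).** Let $y^*$ be a mode of $f$, and let $y\le y^*$. By (1) and monotonicity of the hazard rate, $q\le H(y)+f(y)^{-1}\int_y^\infty f\,dH$. Integration by parts then gives

$$\int_{-\infty}^yf'H\ge q\,(f(y)-s),\qquad P^+\ge\rho(y)\int_{-\infty}^yf'H,\tag{17}$$

where the second inequality holds because $\rho$ is non-increasing. In particular, $D\ge q(1-s)$, and so $(1-s)(D+W)\le D$.

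**Step (iii).** For $k\ge2$, we have $r_k'=-(\psi_k+r_k)r_k\le-\psi_1r_k$. By the choice of $\beta$, also $r_0'\le-\psi_1r_0$. Hence $H''\le(\rho-\psi_1)H'$, and

$$-(fH')'\ge(2\psi_1-\rho)fH'.$$

Integrating from $y^*$ to infinity,

$$2P^-\le\rho(y^*)\Big(H(y^*)+\int_{y^*}^\infty f\,dH\Big)=\rho(y^*)(D+W).$$

Let $s\le3/4$. Step (ii) now gives $2(1-s)P^-\le\rho(y^*)D\le P^+$. Together with (16), this yields

$$P^-\le P^+-P^-+2s(I+W)=S+2sI.$$

Therefore $T\le2S+(2s-1)I\le\frac52S$.

**Step (iv).** If $s\ge1/10$, then $W=I/s\le10S$. Otherwise, choose $y<y^*$ with $f(y)=1/2$. Since $f$ is concave in $F$ and reaches 1, we have $f'\ge f/2$ below $y$. By (17),

$$W\le2P^++\rho(y)q\le2P^++\frac{P^+}{1/2-s}\le\frac92T\le12S.\qquad∎$$

*Proof of Theorem 3.* Since $H_n/F_n^K$ is non-decreasing, $EL\le1/(K+1)$. By (7), $\Delta\le\langle L\rangle_1/S$. Lemmas 3 and 5 give

$$K\alpha\Delta\le5,\qquad Ks_n\Delta\le\tfrac52(4.8+\ln K)+8.$$

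By (6) and Lemmas 3 and 4,

$$Ks_nY\le3(4.8+\ln K)+\tfrac23+Ks_n\Delta.$$

Substituting in (5) gives $\ell\le(42+5.5\ln K)/K$. This bound decreases in $K$, and $K\ge n-1$. Integrating over $\lambda$ completes the proof. ∎

### B. The Outcome of the Game

**Corollary 2.** *For every log-concave $f$ and under Assumption 1, the MVNO is hosted whenever $n\ge100$.*

*Proof.* For $n\ge100$, the bound in Theorem 3 is below $0.68<\ln2$. Thus $u_{excess}(n)>0$. ∎

The threshold for the whole log-concave class therefore lies between 5 and 100.

Equal qualities are much easier to treat. Without an outside option, each of $n$ equal MNOs earns $1/\big(n(n-1)\int(f/F)\,dF^n\big)$. The integral is non-increasing in $n$, so $\pi_n^+/\pi_n\ge(n-1)/(n+1)$. In that case four MNOs suffice for every log-concave $f$.

### C. Networks with Different Taste Distributions

We finally show that the common taste distribution cannot simply be dropped. Suppose that all EUs value SP$_1$ equally, as happens in [1] when the transport cost of the MNO is zero. A hosted MVNO has the quality and the taste distribution of her host.

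**Theorem 4.** *Let $n\ge2$, with no outside option. Let $\varepsilon_1=1$ and $a_1=1/n$. Let the other MNOs have quality zero and independent uniform tastes on $[0,1]$. Every pricing subgame has a pure NE. For any selection of these NE, Assumption 1 holds and every lease has negative excess profit.*

*Proof.* Suppose that SP$_1$ faces $K$ rivals of quality zero, and let $y=1+1/n-p_1$ be the utility she offers. She can secure revenue $1/n$. In an NE with $y<1$, every rival earns a positive revenue, since a small positive price attracts some EUs. If $y\ge1$, every rival earns zero.

Without the MVNO, $K=n-1$. If $y\ge1$, then $p_1<1/K$. A small increase $x$ in this price gives at least $(p_1+x)(1-x)^K>p_1$. Thus $y<1$ in every NE, and all $\pi_j$ are positive. An NE exists, with $p_1=(1-t)/K$ and rival prices $p=(1-(1-t)^K)/K$, where $t\in(0,1)$ solves $p_1-p-t=1/n$.

If a rival of SP$_1$ is the host, then $K=n$. Suppose that $y<1$ in an NE. All rivals then have subscribers, so the first-order condition of SP$_1$ reads $1/p_1=\sum_k1/F_k(y)>n$. This contradicts $y<1$. Hence the host and the MVNO both earn zero. The prices $p_1=1/n$ and zero for all others form an NE.

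If SP$_1$ is the host, she and the MVNO sell identical plans. Undercutting leaves both with zero revenue in every pure NE, and zero prices form an NE. Thus every lease has excess profit $-\pi_j<0$. ∎

## VI. Conclusion

We studied lump-sum leases that give an MVNO the quality of her host, followed by price competition among MNOs of arbitrary qualities. With independent tastes drawn from a common log-concave distribution, a fixed number of MNOs with subscribers guarantees that a lease is signed. This number is exactly five for uniform tastes and at most 100 in general. No such number exists when the taste distribution may depend on the network. Whether five MNOs suffice for every log-concave distribution remains open.

## References

[1] M. H. Lotfi, X. Chen, and S. Sarkar, "The interplay of competition and cooperation among service providers," arXiv:1707.07080, 2017.

[2] X. Chen, M. H. Lotfi, and S. Sarkar, "The interplay of competition and cooperation among service providers," Parts I and II, arXiv:1905.13423 and arXiv:1906.01187, 2019.

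[3] J. Ordover and G. Shaffer, "Wholesale access in multi-firm markets: When is it profitable to supply a competitor?" *International Journal of Industrial Organization*, 2007.

[4] M. Bourreau, J. Hombert, J. Pouyet, and N. Schutz, "Upstream competition between vertically integrated firms," *Journal of Industrial Economics*, 2011.

[5] M. J. Bijlsma and G. T. J. Zwart, "Competition for access: Spectrum rights and downstream access in wireless telecommunications," CPB Discussion Paper 123, 2009.

[6] L. C. Corchón, "Oligopolistic competition among groups," *Economics Letters*, 1991.

[7] M. R. Baye, K. J. Crocker, and J. Ju, "Divisionalization, franchising, and divestiture incentives in oligopoly," *American Economic Review*, 1996.

[8] A. Arora and A. Fosfuri, "Licensing the market for technology," *Journal of Economic Behavior & Organization*, 2003.

[9] J. M. Perloff and S. C. Salop, "Equilibrium with product differentiation," *Review of Economic Studies*, 1985.

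[10] A. Caplin and B. Nalebuff, "Aggregation and imperfect competition: On the existence of equilibrium," *Econometrica*, 1991.

[11] D. Quint, "Imperfect competition with complements and substitutes," *Journal of Economic Theory*, 2014.

[12] X. Gabaix, D. Laibson, D. Li, H. Li, S. Resnick, and C. G. de Vries, "The impact of competition on prices with numerous firms," *Journal of Economic Theory*, 2016.

[13] M. Bagnoli and T. Bergstrom, "Log-concave probability and its applications," *Economic Theory*, 2005.

## Appendix: Proof of Lemma 1

*Existence.* As a function of $\delta_i$, the demand $q_i$ is a convolution of log-concave functions. Revenues are therefore log-concave in own prices, and they are continuous in all prices. Hence the game restricted to $\delta_i\in[a_n-1/\max f,\ a_i]$ has a pure NE. At the lower limit, an SP charges at least $1/\max f$, and she either has no subscribers or satisfies (2). She gains nothing by raising her price further. So this NE is also an NE of the unrestricted game.

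*The convention.* In any NE, an SP without subscribers could attract none at a positive price. Her highest utility at price zero is thus at most the lowest utility that EUs obtain. Setting her price to zero leaves all demands unchanged. It changes another SP's demand after a deviation of size $x$ by $O(x^2)$. The first-order conditions, and hence the NE, are preserved.

*Comparison and uniqueness.* Let $\delta$ be an NE of one market. Let $\delta'$ be an NE of a market that contains the same SPs with weakly higher qualities, and possibly further SPs. Suppose that $\delta_i-\delta_i'$ has a positive maximum, attained at $i$.

Then $p_i'>p_i\ge0$, so SP$_i$ has subscribers in the second market. Relative to SP$_i$, all her alternatives are weakly worse in the first market. She therefore has subscribers there too, and $p_i>0$. By (M), each one-sided derivative of $\ln q_i$ in the first market is at most the corresponding one in the second.

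A positive demand can have a kink only when the lowest utility offered by SP$_i$ equals $u_0$. Since $\delta_i\ne\delta_i'$, this happens in at most one of the two markets. The first-order conditions then give $1/p_i\le1/p_i'$, a contradiction. Thus $\delta'\ge\delta$. Applying this to two NE of the same market gives uniqueness. ∎
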